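# WHAT THE BEST ORDER GUARANTEES: SHARP RATES FOR CYCLIC COORDINATE DESCENT

Claude

*Autonomous unpublished manuscript*

## Abstract

What rate can cyclic coordinate descent guarantee if it may choose its order? We answer this for the two kinds of information that a convergence certificate supplies. Given a nonnegative influence matrix of spectral radius $\tau<1$, the optimal guaranteed cycle factor is exactly the root of $q\log(1/q)/(1-q)=\tau$. A deterministic search finds an order within any fixed margin of this factor, and no random or adaptive selection rule has a better worst case. Given instead a unit-diagonal Hessian with spectrum in $[\mu,\Lambda]$, the optimal guaranteed decay rate of the objective is $(4\pi^2+o(1))\mu/\Lambda^2$ per cycle as $\Lambda\to\infty$. This holds uniformly in the dimension and for every separable convex penalty. A bound that iterates a one-cycle objective factor must lose a factor of four. Equicorrelated matrices are asymptotically extremal in both problems. We also extend Young's red–black exponent to every interaction graph through its circular chromatic number, and deduce that optimizing the order for a given instance is NP-hard.

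## 1 Introduction

Exact cyclic coordinate descent minimizes

$$F(x)=h(x)+\sum_{i=1}^n\psi_i(x_i) \tag{1}$$

over one coordinate at a time, repeating a fixed order $\sigma$. Here $h$ is convex and differentiable, and each $\psi_i$ is proper, closed, and convex. We write $x^k$ for the point after $k$ cycles and assume $F(x^0)<\infty$.

Anonymous (2026), called the source paper below, certifies regions in which this method converges linearly. One certificate uses a nonnegative influence matrix $\Gamma$ and its cycle matrix $K_\sigma$. The other uses uniform curvature bounds. Both rates depend on the order. The source paper observes that reordering cannot create a contraction: $\rho(K_\sigma)<1$ if and only if $\rho(\Gamma)<1$. It then enumerates all orders of seven coordinates and finds that a natural greedy rule can be nearly the worst.

This leaves a quantitative question. Once a certificate holds, how fast must the *best* order be? We determine the answer for each certificate.

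**Contributions.**

- **C1. The exact guarantee under absolute contraction.** Theorem 1 evaluates $\sup_{\rho(\Gamma)\le\tau}\min_\sigma\rho(K_\sigma)$ for every $\tau\in(0,1)$. The upper bound is constructive and needs no symmetry. The lower bound covers every coordinate selection rule.
- **C2. The role of the interaction graph.** Proposition 2 identifies the best exponent available from the sparsity pattern. It also shows that $\min_\sigma\rho(K_\sigma)$ is NP-hard to approximate within any polynomial factor.
- **C3. The sharp constant under curvature bounds.** Theorem 3 and Proposition 4 determine the best-order rate to leading order, including for the lasso. A version of the theorem covers nonquadratic losses.

## 2 Relation to existing theory

Let $\Gamma\ge0$ have spectral radius $\tau<1$. Stein & Rosenberg (1948) give $\rho(K_\sigma)\le\tau$ for every order. For symmetric $\Gamma$, results of Kahan and Varga place every order between $\tau^2$ and $\tau/(2-\tau)$ (Varga, 1959; 2000). Young (1954) attains $\tau^2$ on bipartite patterns. Frommer & Szyld (2022) treat random and greedy selection for the same matrix class. We know of no earlier determination of what the best order guarantees for a general $\Gamma$.

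For a unit-diagonal quadratic with spectrum in $[\mu,\Lambda]$, let $T$ be the number of cycles per factor $e$ in the objective gap. An arbitrary order gives $T=O(\Lambda^2\log^2 n/\mu)$, and a logarithmic loss is necessary (Oswald, 1994). The closest work to C3 is Oswald & Zhou (2017). Following a suggestion of Kashin, they use the Kadison–Singer theorem of Marcus et al. (2015) to find an order with $T\le(1+32.42\Lambda)^2/\mu$, and they ask for better constants. A recent preprint (arXiv:2612.49630) bounds the one-cycle factor of a composite quadratic by that of the linear method. In the other direction, Sun & Ye (2021) show that an equicorrelated quadratic needs about $\Lambda^2/(4\pi^2\mu)$ cycles in every order. These leading constants differ by a factor above $40{,}000$. We show that the lower one is correct.

Table 1: Dimension-free guarantees for a well-chosen order.

| Information | Earlier guarantee | This work |
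|---|---|---|
| $\Gamma\ge0$ | factor $\tau$ | factor $q_*(\tau)$, sharp |
| Symmetric $\Gamma\ge0$ | factor $\tau/(2-\tau)$ | factor $q_*(\tau)$, sharp |
| Interaction graph | $\tau^2$ if bipartite | $\tau^{\chi_c/(\chi_c-1)}$, sharp exponent |
| Spectrum in $[\mu,\Lambda]$ | $T\le(1+32.42\Lambda)^2/\mu$ | $T\sim\Lambda^2/(4\pi^2\mu)$, sharp |

Several tools are borrowed. The search in Theorem 1 adapts the vertex-switching argument of Lovász (1966), a version of which paves nonnegative matrices (Berman et al., 1988). Theorem 3 uses the two results of Marcus et al. and Oswald–Zhou stated in Appendix C, together with the discrete Wirtinger inequality (Fan et al., 1955). Its dyadic estimate is the Rademacher–Menshov argument, used for matrices by Oswald. Its last step is a standard summation lemma from stabilization theory (Komornik, 1994).

## 3 Best orders under absolute contraction

**Notation and cycle matrices.** Let $\Gamma\ge0$ have zero diagonal. The matrix $L_\sigma$ retains the entries $\Gamma_{ij}$ for which $j$ precedes $i$, and

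$$U_\sigma=\Gamma-L_\sigma,\qquad K_\sigma=(I-L_\sigma)^{-1}U_\sigma .$$

If $\Gamma_{ij}$ bounds the Lipschitz dependence of the $i$th scalar minimizer on $x_j$, then $|x^k-x^\star|\le K_\sigma^k|x^0-x^\star|$ componentwise (source paper, Lemma 6). Applying the classical equivalence quoted in Section 1 to the matrix $L_\sigma+U_\sigma/q$ gives, for $q>0$,

$$\rho(K_\sigma)<q\quad\Longleftrightarrow\quad\rho(L_\sigma+U_\sigma/q)<1. \tag{2}$$

For $0<\tau<1$, let $q_*(\tau)$ be the unique solution in $(0,1)$ of

$$\tau\int_0^1q^{-u}\,du=1,\qquad\text{equivalently}\qquad\frac{q\log(1/q)}{1-q}=\tau. \tag{3}$$

**Theorem 1 (Exact best-order guarantee).** *Let $0<\tau<1$.*

*(a) Every nonnegative zero-diagonal $\Gamma$ with $\rho(\Gamma)\le\tau$ has an order with $\rho(K_\sigma)\le q_*(\tau)$. For fixed $\tau$ and $q\in(q_*(\tau),1)$, an order with $\rho(K_\sigma)<q$ can be computed from three linear solves and $O(n^2)$ further real operations.*

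*(b) Let $\Gamma_n=\frac{\tau}{n-1}(\mathbf 1\mathbf 1^\top-I)$ and $F(x)=\frac12x^\top(I-\Gamma_n)x$. There are numbers $q_n\to q_*(\tau)$ such that every sequence of $kn$ exact coordinate updates from $\mathbf 1$ ends at a point with $\|x\|_1\ge nq_n^{k+1}$.*

*Consequently, with the supremum taken over all dimensions,*

$$\sup_{\rho(\Gamma)\le\tau}\ \min_\sigma\ \rho(K_\sigma)=q_*(\tau).$$

**Why the order exists.** Place the coordinates on a clock that turns once per cycle. If errors decay by $q$ per turn, an input computed a fraction $u$ of a turn ago is larger than a fresh one by $q^{-u}$. Charge each influence this factor. When one coordinate moves around the clock, its average charge is the integral in (3), wherever the others are. At a local minimum of the total charge, every coordinate therefore pays at most that average. Its payment mixes incoming and outgoing influence, so it does not bound a row sum. After a diagonal balancing, however, it bounds the symmetric part of the charged matrix, which suffices for (2). Appendix A gives the proof.

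**Size of the gain.** As $\tau\to1$, we have $q_*(\tau)=\tau^2+O((1-\tau)^2)$. Young's doubling of the Jacobi rate is thus asymptotically available for every nonnegative matrix. As $\tau\to0$, we have $q_*(\tau)\sim\tau/\log(1/\tau)$.

Table 2: Cycle factors at the coupling levels of the source paper's ordering study.

| $\tau$ | Bipartite, $\tau^2$ | Best order, $q_*(\tau)$ | Any order, symmetric $\Gamma$ | Any order, any $\Gamma$ |
|---|---|---|---|---|
| 0.30 | 0.090 | 0.127 | 0.176 | 0.300 |
| 0.60 | 0.360 | 0.388 | 0.429 | 0.600 |
| 0.92 | 0.846 | 0.848 | 0.852 | 0.920 |

Shuffling once does not give this guarantee. By (2), a directed $p$-cycle with weights $\tau$, swept against its direction of influence, has factor $\tau^{p/(p-1)}$. In a disjoint union of many copies, a random order sweeps some copy this way with high probability.

### 3.1 The interaction graph and the cost of optimality

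A $(p,d)$-colouring of a graph assigns labels $t_i\in\{1,\dots,p\}$ with $d\le|t_i-t_j|\le p-d$ on every edge. The circular chromatic number $\chi_c$ is the least possible $p/d$. This minimum is attained, and $\lceil\chi_c\rceil$ is the chromatic number (Zhu, 2001).

**Proposition 2 (Young's exponent for an arbitrary graph).** *Take a graph on $n$ vertices with adjacency matrix $A\ne0$, and set $\gamma=\chi_c/(\chi_c-1)$.*

*(a) One order satisfies $\rho(K_\sigma)\le\rho(\Gamma)^\gamma$ for every $\Gamma\ge0$ supported on the edges with $\rho(\Gamma)<1$.*

*(b) For $\Gamma=aA$ with $0<a<1/n$, every order has $\rho(K_\sigma)\ge a^\gamma$. Hence $\gamma$ cannot be increased for any graph.*

*(c) For every fixed $c$, approximating $\min_\sigma\rho(K_\sigma)$ within a factor $n^c$ is NP-hard, even for symmetric rational $\Gamma$ with $\rho(\Gamma)<1$.*

Bipartite graphs give Young's exponent $2$, and a five-cycle gives $5/3$. The proof is in Appendix B.

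## 4 Best orders without absolute contraction

Let $h$ be $C^2$, and let $\mathcal B$ be a convex set containing a minimizer $x^\star$ and all within-cycle iterates. After rescaling the coordinates, assume that on $\mathcal B$

$$\nabla^2_{ii}h\ge1,\qquad \mu I\preceq\nabla^2h\preceq H,\qquad 0<\mu\le1. \tag{4}$$

Put $\ell=\max_iH_{ii}$. In the *quadratic case*, where $\nabla^2h\equiv H$ has unit diagonal, set $\nu=1$. In the general case, set $\nu=\ell\log_2(2n)$.

**Theorem 3 (Best-order curvature rate).** *There is an absolute constant $C$ with the following property. Let $\Lambda\ge\max\{\lambda_{\max}(H),\nu\}$. In each case there is an order, depending only on $H$ and $\Lambda$, such that*

$$F(x^k)-F^\star\le e^{1-k/T}\bigl(F(x^0)-F^\star\bigr),\qquad T=\frac{\Lambda^2}{4\pi^2\mu}\Bigl(1+C(\nu/\Lambda)^{1/3}\Bigr), \tag{5}$$

*for every $k\ge0$, every choice of the penalties $\psi_i$, and every trajectory satisfying (4).*

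The theorem requires neither support identification nor strict complementarity.

**Why $2\pi$ appears.** Partition the coordinates into $r$ blocks, each with curvature at most about $\Lambda/r$. The gradient then moves by a controlled amount while a block is swept. The optimality residual of a block is essentially the movement of the gradient since that block was last visited. Within one cycle this movement is an open path. After averaging over many cycles, monotonicity of the penalty's subdifferential forces the path to be nearly closed. A closed path of period one obeys Wirtinger's inequality, whose constant is $1/(2\pi)$. Appendix C makes each step quantitative.

For a quadratic, let $G_\sigma$ denote the signed Gauss–Seidel matrix. Part (a) below is the example of Sun & Ye (2021), with an error term uniform in $\mu$. Part (b) shows that averaging over cycles is needed.

**Proposition 4 (Sharpness, and the limit of one-cycle bounds).** *There are absolute constants $C,\Lambda_0$ such that, for $0<\mu<1$ and $\Lambda\ge\Lambda_0$, some matrix $H=\mu I+(1-\mu)\mathbf 1\mathbf 1^\top$ has spectrum in $[\mu,\Lambda]$ and satisfies the following in every order.*

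*(a) $-\log\rho(G_\sigma)\le(1+C/\Lambda)\,2\pi^2\mu/\Lambda^2$.*

*(b) From some nonzero point, one cycle reduces $\frac12x^\top Hx$ by a fraction at most $(1+C/\Lambda)\,\pi^2\mu/\Lambda^2$.*

Thus any bound that iterates a uniform one-cycle objective factor, including the source paper's $q_E$, loses asymptotically at least a factor of four. The proof is in Appendix D. Theorem 3 with $\psi_i=0$ gives $\rho(G_\sigma)^2\le e^{-1/T}$, so the two results match.

**Corollary 5 (Minimax rate).** *As $\Lambda\to\infty$, uniformly in $\mu\in(0,1)$,*

$$\inf_H\ \max_\sigma\ \bigl[-\log\rho(G_\sigma)\bigr]=\frac{2\pi^2\mu}{\Lambda^2}\bigl(1+O(\Lambda^{-1/3})\bigr).$$

*The infimum is over unit-diagonal symmetric matrices of any dimension with spectrum in $[\mu,\Lambda]$.*

## 5 Use with a certificate

The source paper's regions are invariant under each individual coordinate update, so the order may be chosen after a certificate is accepted. Its box certificate supplies $\Gamma$ for Theorem 1. For squared or logistic loss, its ball certificate supplies $H_{\rm lo}\preceq\nabla^2_{SS}h\preceq H_{\rm hi}$ on the active coordinates. With $D=\operatorname{diag}(H_{\rm lo})$, condition (4) then holds for

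$$H=D^{-1/2}H_{\rm hi}D^{-1/2},\qquad\mu=\lambda_{\min}(D^{-1/2}H_{\rm lo}D^{-1/2}).$$

Our proof of Theorem 3 obtains its order from an existence theorem. When $\Lambda$ is large enough, one shuffle suffices.

**Corollary 6 (A random fixed order).** *Assume (4) and $\Lambda\ge\lambda_{\max}(H)$. As $\Lambda/(\ell\log^2(2n))\to\infty$, a uniformly random order satisfies the decay bound in (5) with $T=(1+o(1))\Lambda^2/(4\pi^2\mu)$, with probability tending to one.*

## 6 Discussion, limitations, and conclusion

These are worst-case results for exact updates, and we report no experiments. Theorem 1 is exact at every coupling level when the dimension is unrestricted. We do not know whether $\Gamma_n$ is extremal for each fixed $n$. Corollary 5 is sharp only as $\Lambda\to\infty$, and its error constant is not optimized. For nonquadratic losses, we obtain the same leading constant only when $\Lambda\gg\ell\log n$.

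**Fixed orders versus other rules.** The two lower bounds differ in scope. Under absolute contraction, a well-chosen fixed order is minimax optimal among all selection rules. Under curvature bounds, our lower bound concerns fixed orders only, and independent sampling is much faster on the extremal example (Sun & Ye, 2021).

**Conclusion.** Choosing the order improves the guaranteed influence factor from $\tau$ to exactly $q_*(\tau)$, and it gives the curvature rate the sharp constant $4\pi^2$. In both settings the limit is set by equicorrelated problems, on which all orders are equivalent.

## References

Anonymous. Computable support and convergence certificates for cyclic coordinate descent. Submission to ICLR 2027, 2026.

arXiv:2612.49630. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. Preprint.

K. Berman, H. Halpern, V. Kaftal, and G. Weiss. Matrix norm inequalities and the relative Dixmier property. *Integral Equations and Operator Theory*, 11:28–48, 1988.

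K. Fan, O. Taussky, and J. Todd. Discrete analogs of inequalities of Wirtinger. *Monatshefte für Mathematik*, 59:73–90, 1955.

A. Frommer and D. B. Szyld. On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. arXiv:2209.03757, 2022.

L. A. Goddyn, M. Tarsi, and C.-Q. Zhang. On $(k,d)$-colorings and fractional nowhere-zero flows. *Journal of Graph Theory*, 28:155–161, 1998.

S. Khanna, N. Linial, and S. Safra. On the hardness of approximating the chromatic number. *Combinatorica*, 20:393–415, 2000.

V. Komornik. *Exact Controllability and Stabilization: The Multiplier Method*. Masson–Wiley, 1994.

L. Lovász. On decomposition of graphs. *Studia Scientiarum Mathematicarum Hungarica*, 1:237–238, 1966.

A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182:327–350, 2015.

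P. Oswald. On the convergence rate of SOR: A worst case estimate. *Computing*, 52:245–255, 1994.

P. Oswald and W. Zhou. Random reordering in SOR-type methods. *Numerische Mathematik*, 135:1207–1220, 2017. arXiv:1510.04727.

P. Stein and R. L. Rosenberg. On the solution of linear simultaneous equations by iteration. *Journal of the London Mathematical Society*, 23:111–118, 1948.

R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 185:487–520, 2021.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

R. S. Varga. Orderings of the successive overrelaxation scheme. *Pacific Journal of Mathematics*, 9:925–939, 1959.

R. S. Varga. *Matrix Iterative Analysis*. Springer, second edition, 2000.

D. Young. Iterative methods for solving partial difference equations of elliptic type. *Transactions of the American Mathematical Society*, 76:92–111, 1954.

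X. Zhu. Circular chromatic number: a survey. *Discrete Mathematics*, 229:371–410, 2001.

## A Proof of the exact best-order guarantee

Unmarked norms are Euclidean or spectral. Given slots $t_i\in\{1,\dots,m\}$, define the *age* $a_{ij}\in\{1,\dots,m\}$ by $a_{ij}\equiv t_i-t_j\pmod m$. Order the coordinates by increasing slot, breaking ties arbitrarily.

**Lemma 7 (Clock comparison).** *For this order and $0<q<1$,*

$$\rho(L_\sigma+U_\sigma/q)\le\rho\bigl([\Gamma_{ij}\,q^{-a_{ij}/m}]_{ij}\bigr).$$

*Proof.* Multiply entry $(i,j)$ of $L_\sigma+U_\sigma/q$ by $q^{-(t_i-t_j)/m}$. This is a diagonal similarity. The new entry equals $\Gamma_{ij}q^{-a_{ij}/m}$, unless $t_i=t_j$ and $j$ precedes $i$. In that case it equals $\Gamma_{ij}\le\Gamma_{ij}q^{-a_{ij}/m}$. The spectral radius is monotone on nonnegative matrices. ∎

*Proof of Theorem 1(a).* Fix $q\in(q_*(\tau),1)$. The Riemann sums $A_m=\frac1m\sum_{a=1}^mq^{-a/m}$ tend to $\int_0^1q^{-u}du<1/\tau$. Choose $m$ and $\varepsilon>0$, depending only on $\tau$ and $q$, such that

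$$(1+\varepsilon)^3\tau A_m<1.$$

Write $\tau_j=(1+\varepsilon)^j\tau$.

**Step 1. Balanced weights.** The vectors $v=(I-\Gamma/\tau_1)^{-1}\mathbf 1$ and $u=(I-\Gamma^\top/\tau_1)^{-1}\mathbf 1$ are positive. They satisfy $\Gamma v\le\tau_1v$ and $\Gamma^\top u\le\tau_1u$. Define the diagonally similar matrix

$$\widetilde\Gamma_{ij}=\sqrt{u_i/v_i}\;\Gamma_{ij}\sqrt{v_j/u_j}.$$

For $p_i=\sqrt{u_iv_i}$ we have $\widetilde\Gamma p\le\tau_1p$ and $\widetilde\Gamma^\top p\le\tau_1p$. Hence $S=(\widetilde\Gamma+\widetilde\Gamma^\top)/2$ has $\|S\|=\rho(S)\le\tau_1$. The vector $w=(I-S/\tau_2)^{-1}\mathbf 1$ therefore satisfies

$$w\ge\mathbf 1,\qquad Sw\le\tau_2w,\qquad\|w\|^2\le n(1+1/\varepsilon)^2.$$

Setting $f_{ij}=w_i\widetilde\Gamma_{ij}w_j$ gives $\sum_j(f_{ij}+f_{ji})\le2\tau_2w_i^2$.

**Step 2. Local search.** Define

$$\Phi=\sum_{i\ne j}f_{ij}q^{-a_{ij}/m},\qquad\Phi_i=\sum_{j\ne i}\bigl(f_{ij}q^{-a_{ij}/m}+f_{ji}q^{-a_{ji}/m}\bigr).$$

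The difference $\Phi-\Phi_i$ does not depend on $t_i$. As $t_i$ runs through all slots, each of $a_{ij}$ and $a_{ji}$ takes every value once. Some slot therefore gives $\Phi_i\le2\tau_2A_mw_i^2$.

Start from any assignment. While some $i$ has $\Phi_i>2\tau_3A_mw_i^2$, move it to a slot minimizing $\Phi_i$. Since $A_m\ge1$ and $w_i\ge1$, each move lowers $\Phi$ by more than $2\varepsilon\tau_2$. Also $0\le\Phi\le\tau_2\|w\|^2/q$. The search thus stops after at most $n(1+1/\varepsilon)^2/(2\varepsilon q)$ moves. A move, including the update of all $\Phi_j$, costs $O(mn)$ operations.

**Step 3. The spectral bound.** At termination, the matrix $M_{ij}=\widetilde\Gamma_{ij}q^{-a_{ij}/m}$ satisfies $\frac12(M+M^\top)w\le\tau_3A_mw$. Testing the symmetric part on a Perron vector of $M$ gives

$$\rho(M)\le\lambda_{\max}\bigl(\tfrac12(M+M^\top)\bigr)\le\tau_3A_m<1.$$

The matrix $M$ is diagonally similar to the one in Lemma 7, so (2) yields $\rho(K_\sigma)<q$. There are finitely many orders, and letting $q\downarrow q_*(\tau)$ completes the proof. ∎

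*Proof of Theorem 1(b).* Put $a=\tau/(n-1)$ and $c=a/(1+a)$, so that $cn\le1$. Let $q_n\in(0,1)$ solve $a\sum_{j=1}^{n-1}q^{-j/n}=1$. The left side decreases in $q$ and converges pointwise to the strictly decreasing function in (3). Hence $q_n\to q_*(\tau)$.

An update replaces $x_i$ by $(\Gamma_nx)_i$. This preserves $0\le\Gamma_nx\le x$, so the coordinate sum $S_t$ after $t$ updates is nonincreasing. If update $t$ acts on $i$, then $x_i=a(S_t-x_i)$ afterward, that is, $x_i=cS_t$.

Set $S_t=n$ for $t\le0$, and give the coordinates fictitious initial update times $0,-1,\dots,1-n$. A coordinate last updated at time $t'$ then has value at least $cS_{t'}$. The $n$ last-update times are distinct, so $S_t\ge c\sum_{j=0}^{n-1}S_{t-j}$. Equivalently,

$$S_t\ge a\sum_{j=1}^{n-1}S_{t-j}\qquad(t\ge1).$$

The inequality $S_t\ge nq_n^{1+t/n}$ holds for $1-n\le t\le0$, and induction extends it to all later $t$. For a fixed order it reads $\|K_\sigma^k\mathbf 1\|_1\ge nq_n^{k+1}$, so $\rho(K_\sigma)\ge q_n$. ∎

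## B Proof of the graph exponent

*Proof of Proposition 2.* (a) Use an optimal $(p,d)$-colouring as the slot assignment, with $m=p$. Every edge has $a_{ij}\le p-d=p/\gamma$ in both directions. Lemma 7 gives $\rho(L_\sigma+U_\sigma/q)\le q^{-1/\gamma}\rho(\Gamma)$. This is below one when $\rho(\Gamma)^\gamma<q<1$, and (2) applies.

(b) An order orients the graph acyclically. Goddyn et al. (1998) show that, if the graph is not a forest, every such orientation has a cycle with at most a fraction $1/\chi_c$ of its edges in one of the two directions. In a forest $\chi_c=2$, and traversing one edge forth and back has the same property.

There is therefore a closed walk, of some length $l$, that uses at least $l/\gamma$ entries of $U_\sigma$. For $q=a^\gamma$, the product of the entries of $L_\sigma+U_\sigma/q$ along this walk is at least $a^lq^{-l/\gamma}=1$. That matrix has spectral radius at least one, so (2) gives $\rho(K_\sigma)\ge a^\gamma$. Since $\rho(aA)\le na$, letting $a\to0$ excludes every larger exponent.

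(c) It is NP-hard to distinguish chromatic number at most three from chromatic number at least five (Khanna et al., 2000). The first case has $\gamma\ge3/2$. The second has $\chi_c>4$, so $\gamma<4/3$. Take $c$ to be a positive integer and $\Gamma=aA$ with $a=n^{-6c-10}$. The optimum is at most $(na)^{3/2}$ in the first case and at least $a^{4/3}$ in the second. The ratio of these bounds is $n^{c+1/6}$. ∎

## C Proof of the curvature rate

We use three published results.

1. **Partition** (Marcus et al., 2015, Corollary 1.5). If $\sum_iu_iu_i^\top=I$ and $\|u_i\|^2\le\delta$, then for every $r$ the indices split into $r$ sets, each with $\|\sum u_iu_i^\top\|\le(r^{-1/2}+\delta^{1/2})^2$.
2. **Truncation** (Oswald & Zhou, 2017, Theorem 3). For an absolute $C_0\ge1$, every symmetric matrix $A$ has an order in which its strict triangular part has norm at most $C_0\|A\|$.
3. **Wirtinger** (Fan et al., 1955). If $r\ge2$, $P_0=P_r$, and $\bar P=\frac1r\sum_{b=1}^rP_b$, then
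$$4\sin^2(\pi/r)\sum_{b=1}^r\|P_b-\bar P\|^2\le\sum_{b=1}^r\|P_b-P_{b-1}\|^2 .$$

*Proof of Theorem 3.* Fix integers $r\ge2$ and $N\ge1$, to be chosen in Step 6. Write $g_k=F(x^k)-F^\star$ and $E=2g_0$.

Let $V=H^{1/2}$ and $w(x)=V^{-1}\nabla h(x)$. For $x,y\in\mathcal B$ we have $\nabla h(x)-\nabla h(y)=A(x-y)$, where the averaged Hessian satisfies $0\preceq A\preceq H$. Hence $AH^{-1}A\preceq A$, and

$$\|w(x)-w(y)\|^2\le\langle\nabla h(x)-\nabla h(y),x-y\rangle\le\|V(x-y)\|^2. \tag{6}$$

**Step 1. The order.** The columns $v_i$ of $V$ satisfy $\|v_i\|^2\le\ell$ and $\sum_iv_iv_i^\top\preceq\Lambda I$. Add vectors of squared norm at most $\ell$ until the sum equals $\Lambda I$, apply the partition theorem, and discard the added vectors. This gives blocks $I_1,\dots,I_r$, possibly empty, whose column submatrices obey

$$\|V_b\|^2=\|H_{I_bI_b}\|\le B:=\bigl(\sqrt{\Lambda/r}+\sqrt\ell\bigr)^2. \tag{7}$$

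The cycle visits these blocks in turn.

Suppose a sweep through one block moves $y$ to $y'$, and let $y^{(i)}$ be the point just after updating $i$. For $i$ in the block, put $\epsilon_i=\nabla_ih(y')-\nabla_ih(y^{(i)})$. We can ensure that

$$\|\epsilon\|\le\theta B\|y'-y\|, \tag{8}$$

with $\theta=C_0$ in the quadratic case and $\theta=\log_2(2n)$ in general.

In the quadratic case, $\epsilon$ is the strict upper part of $H_{I_bI_b}$ applied to the displacement. Ordering each block by the truncation theorem gives (8).

In general, any internal order works. Split the block into an earlier half $J$ and a later half, and let $y''$ be the point between them. Then $\epsilon$ is the concatenation of the two halves' own residuals, plus $\nabla_Jh(y')-\nabla_Jh(y'')$ on $J$. By (6) and (7), this extra term has norm at most $B\|y'-y\|$. Induction on the number of halvings proves (8).

**Step 2. Subgradients along the path.** Let $y_t$ be the point after $t$ block sweeps, so $y_{kr}=x^k$. Let $w_t=w(y_t)$, and let $\epsilon_t$ be the residual of sweep $t$. By (4), a scalar move $\Delta$ lowers $F$ by at least $\Delta^2/2$. Therefore $\sum_t\|y_t-y_{t-1}\|^2\le E$.

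For $t\ge r$, put $d_t=\|y_t-y_{t-r}\|$. Each coordinate moves once in any $r$ consecutive sweeps, so $d_t^2=\sum_{u=t-r+1}^t\|y_u-y_{u-1}\|^2$. For a sequence indexed by $k$, write $\|a_k\|_*=(\sum_{k\ge2}\|a_k\|^2)^{1/2}$. Then

$$\|d_{kr+c}\|_*\le\sqrt E\qquad\text{for every fixed integer }c\ge-r. \tag{9}$$

For $t\ge r$, let $t(b)\in(t-r,t]$ be the latest sweep of block $b$. Define $s_t$ by

$$(s_t)_{I_b}=V_b^\top\bigl(w_t-w_{t(b)}\bigr)+\epsilon_{t(b)}. \tag{10}$$

Its $i$th entry is $\nabla_ih(y_t)$ minus the value of $\nabla_ih$ just after the latest update of $i$. That coordinate has not moved since. Scalar optimality therefore gives $s_t-\nabla h(y_t)\in\partial\psi(y_t)$, where $\psi=\sum_i\psi_i$.

By (6), $\|w_t-w_{t(b)}\|\le\sqrt\Lambda\,d_t\le\sqrt{rB}\,d_t$. By (8), the residual terms in (10) form a vector of norm at most $\theta Bd_t$. Hence

$$\|s_t\|\le Md_t,\qquad M:=(r+\theta)B. \tag{11}$$

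**Step 3. Averaging over $N$ cycles.** For $k\ge2$, let $\bar s_k$ and $\bar y_k$ be the means of $s_t$ and $y_t$ over $kr<t\le(k+N)r$. Strong convexity gives

$$F(y_t)-F^\star\le\langle s_t,y_t-x^\star\rangle-\tfrac\mu2\|y_t-x^\star\|^2.$$

Average over this window, apply Jensen's inequality to the last term, and complete the square in $\bar y_k-x^\star$. Since $F$ decreases along the path,

$$g_{k+N}\le\frac{\|\bar s_k\|^2}{2\mu}+\frac1{Nr}\sum_t\langle s_t,y_t-\bar y_k\rangle.$$

Within the window, $\|y_t-\bar y_k\|\le\sum_{j=1}^Nd_{(k+j)r}$. By (9), this bound has $*$-norm at most $N\sqrt E$. By (9) and (11), the window mean of $\|s_t\|$ has $*$-norm at most $M\sqrt E$. Cauchy–Schwarz now yields

$$\sum_{k\ge2}g_{k+N}\le\frac{\|\bar s_k\|_*^2}{2\mu}+MNE. \tag{12}$$

**Step 4. The averaged path nearly closes.** Suppressing $k$, define

$$W_b=\frac1N\sum_{j=0}^{N-1}w_{(k+j)r+b}\quad(1-r\le b\le r),\qquad R_b=W_b-W_{b-r}\quad(1\le b\le r).$$

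The difference telescopes to $R_b=(w_{t'}-w_t)/N$, where $t=(k-1)r+b$ and $t'=t+Nr$. Use (6), then monotonicity of $\partial\psi$, then (11):

$$N^2\|R_b\|^2\le\langle s_{t'}-s_t,y_{t'}-y_t\rangle\le M(d_t+d_{t'})\sum_{j=1}^Nd_{t+jr}.$$

Summing over $k$ with (9) and Cauchy–Schwarz gives

$$\|R_b\|_*^2\le2ME/N. \tag{13}$$

**Step 5. Wirtinger's inequality.** Consider $t=(k+j)r+c$ with $1\le c\le r$. Then $t(b)=(k+j)r+b$ if $c\ge b$, and $t(b)$ is one cycle earlier otherwise. Averaging (10) therefore gives

$$(\bar s_k)_{I_b}=V_b^\top\Bigl(\bar W-W_b+\tfrac{b-1}rR_b\Bigr)+(\bar\epsilon_k)_{I_b},\qquad\bar W=\frac1r\sum_{c=1}^rW_c.$$

Here $\bar\epsilon_k$ is the mean residual vector, and $\|\bar\epsilon_k\|_*\le\theta B\sqrt E$ by (8) and (9).

The polygon $P_b=W_b-\frac brR_r$, for $0\le b\le r$, is closed. Its increments are those of $W$ with their mean removed. By (6), (7), and Jensen's inequality,

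$$\sum_{b=1}^r\|P_b-P_{b-1}\|^2\le\sum_{b=1}^r\|W_b-W_{b-1}\|^2\le\frac BN\sum_{j=1}^Nd_{(k+j)r}^2.$$

The right side sums over $k$ to at most $BE$. Also

$$\bar W-W_b=\bar P-P_b+\Bigl(\tfrac{r+1}{2r}-\tfrac br\Bigr)R_r,$$

where the coefficient of $R_r$ has modulus at most $1/2$.

By Wirtinger's inequality and (7), the terms $V_b^\top(\bar P-P_b)$ contribute at most $B\sqrt E/(2\sin(\pi/r))$ to $\|\bar s_k\|_*$. By (13), the terms containing $R_b$ or $R_r$ contribute at most $\frac32\sqrt{2rBME/N}\le3M\sqrt{E/N}$. Thus

$$\|\bar s_k\|_*\le Q\sqrt E,\qquad Q=\frac B{2\sin(\pi/r)}+\theta B+\frac{3M}{\sqrt N}.$$

Insert this in (12), and bound each of $g_0,\dots,g_{N+1}$ by $g_0$:

$$\sum_{k\ge0}g_k\le T_0\,g_0,\qquad T_0=\frac{Q^2}\mu+2MN+N+2. \tag{14}$$

**Step 6. Parameters.** Let $\eta=\nu/\Lambda\le1$, and take $r=\lceil2\theta\eta^{-1/3}\rceil$ and $N=\lceil\eta^{-2/3}\rceil$. In both cases $\theta\ell\le C_0\nu$, so $r\ell/\Lambda=O(\eta^{2/3})$. It follows that

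$$rB=\Lambda\bigl(1+O(\eta^{1/3})\bigr),\qquad\theta B=O(\Lambda\eta^{1/3}),\qquad M=O(\Lambda).$$

Since $r\sin(\pi/r)=\pi(1+O(r^{-2}))$, we obtain $Q=\frac\Lambda{2\pi}(1+O(\eta^{1/3}))$. Since $\Lambda\ge1/\eta$, the remaining terms of $T_0$ are $O(\Lambda^2\eta^{1/3})$. As $\mu\le1$, this proves $T_0\le T$ for a suitable absolute $C$.

**Step 7. Exponential decay.** Restarting (14) at $x^k$ shows that $\Sigma_k=\sum_{j\ge k}g_j$ is at most $Tg_k$. Hence $\Sigma_{k+1}\le(1-1/T)\Sigma_k$. Put $p=\lceil T\rceil$. For $k\ge p-1$, monotonicity of $g_k$ gives

$$g_k\le\frac{\Sigma_{k-p+1}}p\le e^{-(k-p+1)/T}g_0\le e^{1-k/T}g_0.$$

For smaller $k$ we have $k<T$, and (5) follows from $g_k\le g_0$. ∎

*Proof of Corollary 6.* Let $\theta=\log_2(2n)$ and $\delta=(\ell\theta^2/\Lambda)^{1/4}\to0$. Assign the coordinates independently and uniformly to $r=\lceil2\theta/\delta\rceil$ blocks, and shuffle each block. The resulting order is uniform.

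The matrix Chernoff inequality (Tropp, 2012) concerns independent positive semidefinite $n\times n$ matrices of norm at most $\ell$ whose expected sum has norm at most $\beta$. For $\delta\le1$, it bounds the probability that their sum has norm above $(1+\delta)\beta$ by $ne^{-\delta^2\beta/(3\ell)}$. Apply it to each block with $\beta=\Lambda/r$. All blocks then satisfy $\|V_b\|^2\le B:=(1+\delta)\Lambda/r$, except with probability at most $rne^{-\theta/(9\delta)}\to0$.

The general form of (8) holds for every internal order, so (14) holds with this $B$. Taking $N=\lceil\delta^{-2}\rceil$ gives $T_0=(1+O(\delta))\Lambda^2/(4\pi^2\mu)$, and Step 7 applies. ∎

## D Proof of sharpness

*Proof of Proposition 4.* Put $c=1-\mu$ and $n=\lfloor(\Lambda-\mu)/c\rfloor$. The eigenvalues of $H$ are $\mu$ and $\mu+cn\le\Lambda$, and $n\ge cn>\Lambda-1$. All orders are equivalent by symmetry.

(a) Successive updated values obey $\xi_t=-c\sum_{j=1}^{n-1}\xi_{t-j}$. Substituting $\xi_t=e^{-st/n}$ shows that $e^{-s}$ is an eigenvalue of $G_\sigma$ whenever $e^{s/n}\ne1$ and

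$$e^s-1+\frac\mu c\bigl(e^{s/n}-1\bigr)=0. \tag{15}$$

For $|s-2\pi i|\le1$, the last term has modulus at most $e^8/(cn)$, while $|e^s-1|\ge|s-2\pi i|/4$. For large $\Lambda$, Rouché's theorem gives a root $s=\alpha+i\omega$ within $5e^8/(cn)=O(1/\Lambda)$ of $2\pi i$. This root has $e^{s/n}\ne1$.

Since $-\log\rho(G_\sigma)\le\alpha$, it suffices to bound $\alpha$, and we may assume $\alpha>0$. Equation (15) says that $ce^s=1-\mu e^{s/n}$. Taking squared moduli gives

$$c^2e^{2\alpha}=\bigl(1-\mu e^{\alpha/n}\bigr)^2+4\mu e^{\alpha/n}\sin^2\frac\omega{2n}.$$

For large $\Lambda$, the number $1-\mu e^{\alpha/n}=c-\mu(e^{\alpha/n}-1)$ lies in $[0,c]$. Therefore

$$2\alpha\le e^{2\alpha}-1\le\frac{\mu e^{\alpha/n}\omega^2}{(cn)^2}=\frac{4\pi^2\mu}{\Lambda^2}\bigl(1+O(1/\Lambda)\bigr).$$

(b) Let $U$ be the strict upper part of $H$, and let $F(x)=\frac12x^\top Hx$. A cycle from $x$ has displacement $\Delta=-(I+U^\top)^{-1}Hx$, so every $\Delta$ occurs. The cycle lowers $F$ by $\|\Delta\|^2/2$ and ends at a point with $Hx^+=U\Delta$. If $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$, then

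$$F(x)\ge F(x^+)\ge\frac{\|\Pi U\Delta\|^2}{2\mu}.$$

Choose $\Delta_j=\sin(\pi j/n)$, for which $\|\Delta\|^2=n/2$. Comparing the sum with its integral gives

$$(U\Delta)_i=c\sum_{j>i}\sin\frac{\pi j}n=\frac{cn}\pi\Bigl(1+\cos\frac{\pi i}n\Bigr)+O(c).$$

Hence $\|\Pi U\Delta\|^2=(cn/\pi)^2(n/2)(1+O(1/n))$. The fractional decrease is at most

$$\frac{\mu\|\Delta\|^2}{\|\Pi U\Delta\|^2}=\frac{\pi^2\mu}{\Lambda^2}\bigl(1+O(1/\Lambda)\bigr).\qquad∎$$
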